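\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Cost of Lowering or Averaging Targets in CSMA Networks with Bounded Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With unrestricted rates, the achievable region of a finite product-form network is the interior of a polytope. We show how much of this structure is lost under a bound on the rates, already in CSMA networks. Take targets that a network of $n$ nodes attains with activation rates at most $\nu$, and lower or average them. Attaining the new target exactly requires rates $\exp(\Theta(n^2\nu))$ in the worst case, for large $n$ and $1\le\nu\le\e^{cn}$ with $c>0$ a small constant. Lowering some throughputs by one percent can be enough. We also prove that every compact subset of a cube can be approximated by linear sections of the bounded-rate regions of one simple family of networks. Consequently, scaling down an achievable target can move the fixed point of the truncated online algorithm to a setting in which one node has exponentially small throughput.
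\end{abstract}

\section{Introduction}

Product-form distributions give an explicit link between the transition rates of a network and its performance \cite{Kelly}. An operator uses this link in reverse, starting from a performance target and looking for rates that attain it. Sanders, Borst and van Leeuwaarden \cite{SBL} proved that for finite reversible networks such rates exist for every target in the interior of a certain polytope, extending a result of Jiang and Walrand \cite{JW} for CSMA networks. They allow the rates to take any positive value, and leave open how the achievable region depends on the domain from which the rates are chosen.

We ask how far their characterization extends to bounded rates. In a CSMA network it has two useful consequences: an average of achievable targets is achievable, and so is any positive target below an achievable one. One might hope to keep both properties after a moderate increase of the bound. After all, an average can be obtained by slowly alternating between two settings, and a lower target asks less of every node.

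In this paper we determine the increase that is needed. For $n$ nodes and rates at most $\nu$, the bound must in the worst case be raised to $\exp(\Theta(n^2\nu))$ if targets are to be attained exactly. This holds for large $n$ and $1\le\nu\le\e^{cn}$, and for each of the two properties separately. For instance, there are networks in which every node has rate one, and in which reducing some of the throughputs by one percent, while keeping the others, takes a rate of $\exp(cn^2)$.

We next show that bounded-rate regions can have linear sections of essentially any shape. A single family of conflict graphs, with five classes of nodes, suffices. Along a ray through the origin, the largest required rate can switch any given number of times between being at most one and being exponential in $n$. It follows that the truncated online algorithm described in \cite{SBL} can have a fixed point that starves a node, even though another admissible setting exceeds the target at every node.

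The closest earlier work is that of Laufer and Kleinrock \cite{LK}, who describe the capacity region of a CSMA network with given back-off parameters and show that it is nonconvex in general. The bounded-rate region also gives the condition for a mean-field fixed point in buffered networks \cite[Thm.~3.2]{CBLW}. Bounds on the required rates at low load appear in \cite{JLNSW}, and Van Houdt \cite{VH} gives the rates explicitly for chordal conflict graphs. We are not aware of earlier sharp bounds on the failure of convexity or monotonicity.

Our upper bound uses a known entropy argument, which controls the parameters by the distance of the target to the boundary of the polytope \cite{JSSW,SiV}. The idea that ill-conditioned polytopes force large parameters appears in work of Straszak and Vishnoi \cite{StV}, who build on Alon and Vu \cite{AV}. The additional difficulty here is that the polytope must come from a conflict graph, and the expensive target must be derived from inexpensive ones.

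The paper has two parts. The first concerns the achievable region. We introduce the model in \S\ref{sec:model}, state the results in \S\ref{sec:results}, illustrate them in \S\ref{sec:examples} and prove them in \S\ref{sec:proof1} and \S\ref{sec:proof2}. The second part, \S\ref{sec:algorithm}, concerns the truncated algorithm. Two auxiliary lemmas are proved in the appendix.

\section{Achievable region}

Inequalities between vectors are meant element-wise, and $v\cdot w$ is the inner product. We write $H(\beta)$ for the entropy of a distribution $\beta$, and $h(s)=-s\ln s-(1-s)\ln(1-s)$.

\subsection{Model description}
\label{sec:model}

Consider a conflict graph on $n$ nodes, and let $\Omega\subseteq\{0,1\}^n$ consist of the incidence vectors of its independent sets. A node is \emph{free} if neither it nor any of its neighbors is active. A free node $i$ activates at rate $\nu_i=\e^{r_i}$, and an active node deactivates at rate one. The steady-state distribution and the throughput vector are
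\begin{equation}
\pi_x(r)=\frac{\e^{r\cdot x}}{Z(r)},\qquad \theta(r)=\sum_{x\in\Omega}\pi_x(r)\,x,
\end{equation}
with $Z(r)$ the normalization constant. This is the model of \cite{SBL} in which the rows of the matrix $A$ are the elements of $\Omega$ and $b=0$. By the throughputs of any other distribution on $\Omega$ we likewise mean its mean vector. Note that
\begin{equation}
\theta_i(r)=\e^{r_i}\,\mathbb{P}_{\pi(r)}[\,i\text{ is free}\,]. \label{eq:free}
\end{equation}

Let $\A$ be the interior of the convex hull of $\Omega$. The map $\theta:\mathbb{R}^n\to\A$ is a bijection \cite{JW,VJLB}, see also \cite[Thm.~1]{SBL}. Its Jacobian is the covariance matrix of $\pi(r)$, which is positive definite because $\Omega$ contains $0$ and the unit vectors. The inverse $r(\gamma)$ is therefore smooth. Since subsets of independent sets are independent, $0<\gamma\le\gamma'\in\A$ implies $\gamma\in\A$.

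We define the largest parameter that a target requires, and the region that is achievable with rates at most $\e^R$, by
\begin{equation}
\rho(\gamma)=\max_i r_i(\gamma),\qquad \A_R=\{\gamma\in\A\mid\rho(\gamma)\le R\}.
\end{equation}

\subsection{Achievable throughputs with bounded rates}
\label{sec:results}

Our first result gives matching upper and lower bounds on the parameters needed after lowering or averaging targets.

\begin{theorem}
\label{thm:cost}
\textnormal{(i)} On every conflict graph with $n$ nodes, if $0<\gamma\le\gamma'$ for some $\gamma'$ in the convex hull of $\A_R$, then
\begin{equation}
\rho(\gamma)\le(1+n\e^R)\,n\ln2. \label{eq:upper}
\end{equation}
If $\gamma\in\A_R$ and $0<t\le1$, then $\rho(t\gamma)\le n\ln(1+\e^R)$.

\textnormal{(ii)} For every $\varepsilon\in(0,1)$ there exist $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $0\le R\le cn$, some conflict graph with $n$ nodes has both of the following properties.
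\begin{itemize}
\item[\textnormal{(a)}] There are $r\in\{0,R\}^n$ and $\gamma$ with $(1-\varepsilon)\theta(r)\le\gamma\le\theta(r)$ and $\rho(\gamma)\ge cn^2\e^R$.
\item[\textnormal{(b)}] There are $r',r''\in[-\varepsilon,R]^n$ with $\|r'-r''\|_\infty\le\varepsilon$ such that $\gamma=\frac12(\theta(r')+\theta(r''))$ has $\rho(\gamma)\ge cn^2\e^R$.
\end{itemize}
\end{theorem}

Our second result concerns the following graph $G_m$ on $n=4m+1$ nodes. It has a node $0$ and four classes $C_1,\dots,C_4$ of $m$ nodes each. For $l=1,2,3$, every node of $C_l$ conflicts with every node of $C_{l+1}$. Node $0$ conflicts with every node of $C_2\cup C_3$. There are no other conflicts.

\begin{theorem}
\label{thm:shape}
Let $K_+$ and $K_-$ be disjoint compact subsets of $[0,\infty)^k\setminus\{0\}$, and let $\varepsilon\in(0,1)$. There exists $c>0$ such that for all sufficiently large $m$ there is a positive $n\times k$ matrix $L$ with the following properties on $G_m$.
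\begin{itemize}
\item[\textnormal{(i)}] For $t\in K_+\cup K_-$, all elements of $Lt$ are at least $c$, and $\varepsilon^{-1}Lt\in\A$.
\item[\textnormal{(ii)}] For $t\in K_+$, we have $Lt\in\A_0$.
\item[\textnormal{(iii)}] For $t\in K_-$, we have $r_0(Lt)\ge cn$. Moreover, every $r$ with $\theta_i(r)=(Lt)_i$ for all $i\ne0$ satisfies $\theta_0(r)\le\exp(r_0-cn)$.
\end{itemize}
\end{theorem}

By (i), the large rates in (iii) occur at an arbitrarily small load, and for targets that stay bounded away from zero as the network grows.

\subsection{Examples}
\label{sec:examples}

\subsubsection{Chordal graphs}
Formula (9) in \cite{VH} writes each rate as a product of factors that are nondecreasing in the target. On a chordal graph, $\A_R$ is therefore closed under lowering targets. Averaging is already costly on a star. The target $(\frac14,\dots,\frac14)$ is a limit of averages of two points of $\A_0$, with either the center or the leaves switched off, and it requires rate $\frac13(\frac32)^{n-1}$ at the center. This gives $\rho$ of order $n$, to be compared with $n^2\e^R$ in Theorem~\ref{thm:cost}.

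\subsubsection{Scaling a target}
Fix $\delta\in(0,\frac12)$ and take $k=1$, $K_+=\{1\}$ and $K_-=[\delta,1-\delta]$ in Theorem~\ref{thm:shape}. We obtain $\gamma\in\A_0$ with $\rho(t\gamma)\ge cn$ for all $t\in[\delta,1-\delta]$. The second bound in Theorem~\ref{thm:cost}(i) thus has the right order in $n$ for every fixed $R\ge0$. If instead $K_+$ and $K_-$ consist of interlacing points, the ray leaves and re-enters $\A_R$ as often as we wish.

\subsubsection{Prescribed sections}
Let $K_+\subseteq[1,2]^k$ be compact, and let $K_-$ consist of the points of this cube at distance at least $\delta$ from $K_+$. For fixed $R\ge0$ and large $m$, the section $\{t\in[1,2]^k\mid Lt\in\A_R\}$ contains $K_+$ and lies within distance $\delta$ of it. With unrestricted rates, every such section is convex.

\subsection{Proof of Theorem~\ref{thm:cost}}
\label{sec:proof1}

Both parts rest on the nonnegativity of relative entropy. If $\beta$ is a distribution on $\Omega$ with throughputs $\gamma_\beta$, then
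\begin{equation}
H(\beta)+r\cdot\gamma_\beta\le\ln Z(r)=H(\pi(r))+r\cdot\theta(r). \label{eq:gibbs}
\end{equation}
For part (ii), the plan is to find a target at which giving up a throughput of order $1/(n\e^R)$ gains an entropy of order $n$. By \eqref{eq:gibbs}, some parameter is then at least the ratio of these quantities. A subnetwork that we call the core turns the small change in throughput into a constant change in the probability of an event. Two large classes of nodes turn that change into entropy.

\subsubsection{Upper bounds}
Let $w\ge0$ and $W=\max_{x\in\Omega}w\cdot x$. If $i$ is free in state $x$, then $W-w\cdot x\ge w_i$. Hence
\[
W-w\cdot x\ge\frac1n\sum_{i\text{ free in }x}w_i .
\]
Taking expectations and using \eqref{eq:free} gives $W-w\cdot\gamma\ge w\cdot\gamma/(n\e^R)$ for $\gamma\in\A_R$, that is,
\begin{equation}
w\cdot\gamma\le W\,\frac{n\e^R}{1+n\e^R}. \label{eq:slack}
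\end{equation}
This inequality is preserved by averaging and by lowering $\gamma$.

For $\gamma$ as in \eqref{eq:upper}, put $r=r(\gamma)$ and $w_i=\max\{r_i,0\}$. Since $\Omega$ is closed under deactivating nodes, $W=\max_x r\cdot x$. By \eqref{eq:gibbs},
\[
\rho(\gamma)\le W\le\ln Z(r)\le n\ln2+w\cdot\gamma .
\]
Together with \eqref{eq:slack}, this proves \eqref{eq:upper}.

Now let $\gamma\in\A_R$ and let $\Sigma_t$ be the covariance matrix of $\pi(r(t\gamma))$. The derivative of $\ln Z(r(t\gamma))$ in $t$ is $t\gamma\cdot\Sigma_t^{-1}\gamma>0$. For $t\le1$ we obtain
\[
\rho(t\gamma)\le\ln Z(r(t\gamma))\le\ln Z(r(\gamma))\le n\ln(1+\e^R).
\]

\subsubsection{The core}
Define the constants
\[
\eta=\frac{\varepsilon}{10},\qquad D=\max\{400,\lceil1/\eta\rceil\},\qquad\tau=\frac1{4200D}.
\]
Let $q=\lfloor n/(120D)\rfloor$ and assume $0\le R\le q/2$. Let $J$ be the largest odd integer with $2^J\le q\e^R/D^3$, so that
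\begin{equation}
\frac{q\e^R}{4D^3}<2^J\le\frac{q\e^R}{D^3}. \label{eq:J}
\end{equation}
For large $n$ we have $3\le J<q$. Throughout this proof, the meaning of ``large $n$'' depends on $\varepsilon$ only.

The core consists of cliques, which we call \emph{cells}. Level $j\in\{0,\dots,J\}$ has ten cells: $z_j$, and $y_{j,l},v_{j,l},v'_{j,l}$ for $l=1,2,3$. The three cells $y_{0,l}$ have $q$ nodes each. Every other cell of level $j$ has $Dq_j$ nodes, where $q_j=\lceil q2^{-j/3}\rceil$.

Put $\phi(j,1)=\phi(j,2)=\max\{j-1,0\}$ and $\phi(j,3)=j$. The seven \emph{triples} of level $j$ are
\begin{align*}
T_j&=\{y_{j,1},y_{j,2},y_{j,3}\},\\
U_{j,l}&=\{y_{j,l},v_{j,l},v'_{j,l}\},\quad
V_{j,l}=\{z_{\phi(j,l)},v_{j,l},v'_{j,l}\}.
\end{align*}
Nodes in different cells conflict unless their cells lie in a common triple.

In every state of the core, the occupied cells form a subset of a triple. Indeed, if $v_{j,l}$ or $v'_{j,l}$ is occupied, then all occupied cells lie in $U_{j,l}\cup V_{j,l}$, and $y_{j,l}$ conflicts with $z_{\phi(j,l)}$. Otherwise the occupied cells form a subset of some $T_j$, or a single cell $z_j$. In particular, the number $|x|$ of active core nodes is at most three.

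Let $\mu$ be the steady-state distribution of the core in isolation, with all rates equal to $\e^R$. Let $E$ be the event that all occupied cells belong to $T_0$, and let $\mu_E$ be $\mu$ conditioned on $E$. The following estimates are proved in Appendix~\ref{app:core}.

\begin{lemma}
\label{lem:core}
The core has at most $n/2$ nodes, and
\begin{itemize}
\item[\textnormal{(i)}] $D^{-3}/350\le\mu(E)\le3D^{-3}$;
\item[\textnormal{(ii)}] each triple of level $j$ other than $T_0$ is the set of occupied cells with $\mu$-probability at least $2^{-j}/(350D)$;
\item[\textnormal{(iii)}] under both $\mu$ and $\mu_E$, the event $|x|<3$ has probability at most $3/(q\e^R)$.
\end{itemize}
\end{lemma}

The next lemma shows that the core amplifies a change in throughput by a factor of order $2^J$.

\begin{lemma}
\label{lem:amplify}
Let $p\in[\frac14,\frac34]$ and $\alpha_p=p\mu_E+(1-p)\mu$.
\begin{itemize}
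\item[\textnormal{(i)}] Every distribution on core states with the same throughputs as $\alpha_p$ gives $E$ probability at most $p+\tau/2$.
\item[\textnormal{(ii)}] There is a distribution $\beta$ on core states with $\beta(E)\ge p+\tau$ and with the same throughputs as $\alpha_p$ outside $z_J$. The throughputs of the nodes in $z_J$ are lower by equal amounts that sum to $3\tau2^{-J}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $f_j=(-2)^j/3$. Give the cells $z_j$, $y_{j,l}$, $v_{j,l}$ and $v'_{j,l}$ the values $f_j$, $f_{\phi(j,l)}$, $-f_{\phi(j,l)}$ and $0$, respectively. The values sum to $3f_0=1$ on $T_0$, to $2f_{j-1}+f_j=0$ on $T_j$ for $j\ge1$, and to zero on all $U_{j,l}$ and $V_{j,l}$.

Let $F(x)$ be the sum of the values of the occupied cells, plus $2^J(3-|x|)$. A cell holds at most one active node, so $F$ is affine in $x$ and its expectation depends only on the throughputs. If $|x|=3$, then $F(x)=\mathbf 1_E(x)$. If $|x|<3$, then $1\le2^J/3\le F(x)\le3\cdot2^J$, because all values have modulus at most $2^J/3$. Thus
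\[
\mathbf 1_E\le F\le\mathbf 1_E+3\cdot2^J\,\mathbf 1_{\{|x|<3\}}.
\]
By Lemma~\ref{lem:core} and \eqref{eq:J}, the probability in question is at most
\[
\mathbb{E}_{\alpha_p}[F]\le p+\frac3{D^3}+\frac{9\cdot2^J}{q\e^R}\le p+\frac{12}{D^3}\le p+\frac\tau2 .
\]

(ii) Write $[T]$ for the uniform distribution on the core states whose set of occupied cells is $T$. Let $\kappa_0=1$ and $\kappa_j=3(-\frac12)^j$ for $j\ge1$, and define the signed measure
\[
\sigma=2^{-J}[\emptyset]+\sum_{j=0}^J\kappa_j\Bigl([T_j]+\sum_{l=1}^3\bigl([V_{j,l}]-[U_{j,l}]\bigr)\Bigr).
\]
Its total mass is $2^{-J}+(-\frac12)^J=0$, since $J$ is odd.

Consider the $\sigma$-mass of the event that a given cell is occupied. For $y_{j,l}$, $v_{j,l}$ and $v'_{j,l}$, the two contributions cancel. For $z_0$ the mass is $3\kappa_0+2\kappa_1=0$, and for $z_j$ with $0<j<J$ it is $\kappa_j+2\kappa_{j+1}=0$. For $z_J$ it is $\kappa_J=-3\cdot2^{-J}$. By symmetry, the nodes of a cell share its mass equally.

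Put $\beta=\alpha_p+\tau\sigma$. The coefficients of $[\emptyset]$ and $[T_0]$ are positive. Any other triple of level $j$ loses mass at most $3\tau2^{-j}=2^{-j}/(1400D)$. By Lemma~\ref{lem:core}(ii), $\alpha_p$ gives it at least this mass, spread uniformly over its states. So $\beta$ is a distribution. Finally, $\alpha_p(E)\ge p$ and $\sigma(E)\ge1$.
\end{proof}

\subsubsection{The full network}
Add two classes $S_0$ and $S_1$, with $m_0$ and $m_1$ nodes. Every node of $S_1$ conflicts with every node of $S_0$, and with every core node outside the cells of $T_0$. No other conflicts are added. Choose $m_0$ and $m_1$ so that there are $n$ nodes in total and
\begin{equation}
\tfrac12<2^{m_1-m_0}\mu(E)\le2. \label{eq:balance}
\end{equation}
This is possible because \eqref{eq:balance} allows two consecutive values of $m_1-m_0$, one of which has the required parity. Lemma~\ref{lem:core} gives $0\le m_1-m_0\le\log_2(700D^3)$, and hence $m_0\ge n/5$ for large $n$.

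\begin{proposition}
\label{prop:large}
Let $p\in[\frac14,\frac34]$, $b>0$ and $b+\eta\le a\le\frac23$. Suppose that $\gamma\in\A$ agrees with the throughputs of $\alpha_p$ on the core, equals $pa$ on $S_1$, and equals $(1-p)b$ on $S_0$. Then $\rho(\gamma)\ge2^Jm_0\eta/24$ for large $n$.
\end{proposition}

\begin{proof}
For $pa\le s\le1-(1-p)b$, let $a_s=pa/s$ and $b_s=(1-p)b/(1-s)$, and define
\[
\Phi(s)=m_1s\,h(a_s)+m_0(1-s)\,h(b_s).
\]
If $s\le p+\tau$, then $a_s\ge a-4\tau$ and $b_s\le b+4\tau<1$. In particular, $p+\tau$ lies in the domain of $\Phi$. Since $8\tau\le\eta/2$ and $m_1\ge m_0$, for $pa<s\le p+\tau$ we have
\begin{align}
\Phi'(s)&=-m_1\ln(1-a_s)+m_0\ln(1-b_s)\nonumber\\
&\ge m_0(a_s-b_s)\ge m_0\eta/2. \label{eq:slope}
\end{align}

Let $\pi=\pi(r(\gamma))$, and let $s$ be the probability under $\pi$ that $S_1$ has an active node. This event implies $E$, so $s\le p+\tau/2$ by Lemma~\ref{lem:amplify}(i). Given the event, $S_0$ is inactive and each node of $S_1$ is active with probability $a_s$. Given its complement, each node of $S_0$ is active with probability $b_s$. In particular, $s$ lies in the domain of $\Phi$. The core has at most $(n+1)^3$ states, so subadditivity of entropy gives
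\begin{equation}
H(\pi)\le\Phi(s)+\ln2+3\ln(n+1). \label{eq:Hpi}
\end{equation}

We now construct a distribution $\hat\beta$ on $\Omega$. Draw the core state from the distribution $\beta$ of Lemma~\ref{lem:amplify}(ii). If it lies in $E$, select $S_1$ with probability $(p+\tau)/\beta(E)$. In all other cases select $S_0$. Activate the nodes of the selected class independently, with probability $a_{p+\tau}$ for $S_1$ and $b_{p+\tau}$ for $S_0$, and leave the other class inactive.

Conditioning on the selected class shows that $H(\hat\beta)\ge\Phi(p+\tau)$. The throughputs of $\hat\beta$ equal $\gamma$ outside $z_J$, and are lower by $3\tau2^{-J}$ in total on $z_J$. By \eqref{eq:gibbs}, \eqref{eq:slope} and \eqref{eq:Hpi},
\begin{align*}
3\tau2^{-J}\rho(\gamma)&\ge r(\gamma)\cdot(\gamma-\gamma_{\hat\beta})\ge H(\hat\beta)-H(\pi)\\
&\ge m_0\eta\tau/4-\ln2-3\ln(n+1).
\end{align*}
The last expression is at least $m_0\eta\tau/8$ for large $n$.
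\end{proof}

By \eqref{eq:J}, the bound in Proposition~\ref{prop:large} is at least $cn^2\e^R$ for some $c=c(\varepsilon)>0$. We decrease $c$ so that $cn\le q/2$ for large $n$. It remains to produce targets to which the proposition applies.

\subsubsection{The two targets}
Give the core nodes rate $\e^R$, the nodes of $S_0$ rate $\xi_0$ and the nodes of $S_1$ rate $\xi_1$. The probability $p$ that $S_1$ has an active node satisfies
\begin{equation}
\frac p{1-p}=\frac{(1+\xi_1)^{m_1}-1}{(1+\xi_0)^{m_0}}\,\mu(E). \label{eq:odds}
\end{equation}
The core has distribution $\mu_E$ given this event and $\mu$ given its complement, so its distribution is $p\mu_E+(1-p)\mu$. Each node of $S_0$ has throughput $(1-p)\xi_0/(1+\xi_0)$. Each node of $S_1$ has throughput at most $p$, and exactly $p/(2-2^{1-m_1})$ if $\xi_1=1$.

For (a), take $\xi_0=\xi_1=1$. By \eqref{eq:balance}, the ratio \eqref{eq:odds} lies in $[\frac13,2]$ for large $n$, so $p\in[\frac14,\frac34]$. Let $\gamma$ be obtained by multiplying the throughputs on $S_0$ by $1-\varepsilon$. Proposition~\ref{prop:large} applies with $a\in[\frac12,\frac23]$ and $b=(1-\varepsilon)/2$.

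For (b), take $\xi_0=\e^{-\varepsilon/2}$ in both settings, with $\xi_1=1$ for $r'$ and $\xi_1=\e^{-\varepsilon}$ for $r''$. By \eqref{eq:balance} and \eqref{eq:odds}, the corresponding probabilities satisfy $p'\to1$ and $p''\to0$ as $n\to\infty$, uniformly in $R$. The average of the two throughput vectors has the form in Proposition~\ref{prop:large}, with
\[
p=\frac{p'+p''}2\to\frac12,\qquad a\to\frac12,\qquad b=\frac1{1+\e^{\varepsilon/2}}.
\]
Since $\frac12-b=\frac12\tanh(\varepsilon/4)\ge\varepsilon/9>\eta$, the proposition applies for large $n$. Theorem~\ref{thm:cost} is proved.

\subsection{Proof of Theorem~\ref{thm:shape}}
\label{sec:proof2}

Class $C_2$ competes with $C_1$, and $C_3$ with $C_4$. If the two middle classes win, each of them holds the medium nearly half of the time, and node $0$ is almost never free. We first show that the outcome is decided by an explicit function of the target. We then show that the sign of this function can be prescribed.

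Let $\psi(s)=-\ln(1-2s)$, and write $\Psi(a)=\sum_{i=1}^m\psi(a_i)$ for a vector $a$.

\begin{lemma}
\label{lem:five}
Let $a,b\in(0,\frac18]^m$. Suppose that under $r$ the $i$-th nodes of $C_2$ and $C_3$ have throughput $a_i$, the $i$-th nodes of $C_1$ and $C_4$ have throughput $b_i$, and node $0$ has throughput $y$.
\begin{itemize}
\item[\textnormal{(i)}] If $\sum_ib_i\ge1$, then $y\le\exp(r_0+\Psi(b)-\Psi(a))$.
\item[\textnormal{(ii)}] If $2\Psi(a)\ge\Psi(b)$ and $y\le\frac18$, then $r_i\le0$ for all $i\ne0$.
\item[\textnormal{(iii)}] If $\eta\in(0,1]$, $\Psi(b)-\Psi(a)\ge\eta m\ge3$ and $y\le\eta/8$, then $r_0\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
Because $\theta$ is injective, $r$ is invariant under the reflection that exchanges $C_1$ with $C_4$ and $C_2$ with $C_3$. Let $X=\prod_{i\in C_2}(1+\nu_i)$ and $Y=\prod_{i\in C_1}(1+\nu_i)$. Then
\begin{equation}
Z=(1+\nu_0)Y^2+2(X-1)Y. \label{eq:Z}
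\end{equation}
Class $C_2$ has an active node with probability $p=(X-1)Y/Z$, and node $0$ is free with probability $f=Y^2/Z$. With $\tilde p=XY/Z=p+f/Y$, we have
\begin{equation}
2p+f+y=1,\qquad y=\nu_0f,\qquad f=\tilde p\,Y/X. \label{eq:ident}
\end{equation}
The ratio $\nu_i/(1+\nu_i)$ equals $a_i/\tilde p$ on $C_2$ and $b_i/(1-p)$ on $C_1$. Since $p<\frac12$, it follows that
\begin{equation}
\ln X=\Psi\Bigl(\frac a{2\tilde p}\Bigr),\qquad\ln Y=\Psi\Bigl(\frac b{2-2p}\Bigr)\le\Psi(b). \label{eq:XY}
\end{equation}

(i) Here $Y\ge\exp(\sum_ib_i)>2$, so $\tilde p\le p+f/2\le\frac12$ and $\ln X\ge\Psi(a)$. Now use $y\le\nu_0Y/X$.

(ii) Suppose that $\tilde p<\frac14$. Then $f>\frac38>\tilde p$ by \eqref{eq:ident}, so $Y>X$. But $\psi$ is convex with $\psi(0)=0$, and \eqref{eq:XY} gives
\[
\ln X\ge\Psi(2a)\ge2\Psi(a)\ge\Psi(b)\ge\ln Y,
\]
a contradiction. Hence $\tilde p\ge\frac14$, and both $a_i/\tilde p$ and $b_i/(1-p)$ are at most $\frac12$.

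(iii) Let $s=f+y=1-2p$, and suppose that $s\le\eta/4$. We have $2\tilde p\ge1-s\ge\frac34$ and $2-2p=1+s$. Since $\psi'\le4$ on $[0,\frac14]$, \eqref{eq:XY} gives $\ln X\le\Psi(a)+ms$ and $\ln Y\ge\Psi(b)-ms$. Then $f\ge\frac38\e^{\eta m/2}>1$, which is impossible. Hence $s>\eta/4$, so $f>\eta/8\ge y$ and $\nu_0<1$.
\end{proof}

Let $K=K_+\cup K_-$. Choose $\omega>0$ such that $w\cdot t\le\varepsilon/8$ for all $w\in[0,\omega]^k$ and $t\in K$. The next lemma is proved in Appendix~\ref{app:approx}, by the duality argument that Cybenko \cite{Cyb} used for neural networks.

\begin{lemma}
\label{lem:approx}
There exist $N\ge1$ and vectors $v_1,\dots,v_N$, $w_1,\dots,w_N\in(0,\omega)^k$ such that
\[
P(t)=\frac1N\sum_{i=1}^N\psi(v_i\cdot t),\qquad Q(t)=\frac1N\sum_{i=1}^N\psi(w_i\cdot t)
\]
satisfy $P<Q$ on $K_+$, $P>Q$ on $K_-$, and $2P>Q$ on $K$.
\end{lemma}

By compactness, all three inequalities hold with a margin of $2\eta$ for some $\eta\in(0,1]$. Extend both lists periodically. Let the row of $L$ be $v_i$ for the $i$-th nodes of $C_2$ and $C_3$, $w_i$ for the $i$-th nodes of $C_1$ and $C_4$, and $(\eta\omega,\dots,\eta\omega)$ for node $0$.

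For $t\in K$, the elements of $Lt$ lie in $[c_0,\varepsilon/8]$ for some $c_0>0$ that does not depend on $m$ or $t$. The nodes are covered by the three independent sets $C_1\cup C_3$, $C_2\cup C_4$ and $\{0\}$. Hence $(0,\frac13)^n\subseteq\A$, and (i) follows.

Put $a_i=v_i\cdot t$ and $b_i=w_i\cdot t$, and note that $(Lt)_0\le\eta/8$. As $m\to\infty$, $\Psi(a)/m\to P(t)$ and $\Psi(b)/m\to Q(t)$ uniformly on $K$. For large $m$ we therefore have $2\Psi(a)\ge\Psi(b)$ and $\sum_ib_i\ge1$ on $K$.

On $K_+$ we also have $\Psi(b)-\Psi(a)\ge\eta m\ge3$, so parts (ii) and (iii) of Lemma~\ref{lem:five} give $Lt\in\A_0$. On $K_-$ we have $\Psi(a)-\Psi(b)\ge\eta m$. Lemma~\ref{lem:five}(i) then gives $\theta_0(r)\le\exp(r_0-\eta m)$ whenever all other nodes attain their targets. In particular, $r_0(Lt)\ge\eta m+\ln c_0$. Theorem~\ref{thm:shape} follows with $c=\min\{c_0,\eta/5\}$.

\section{Algorithm}
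\label{sec:algorithm}

We now examine what the shape of $\A_R$ means for an operator who tunes bounded rates online.

\subsection{Description}

Let $\mathcal R=[R^{\min},R^{\max}]^n$. In the truncated algorithm of \cite{SBL,SBL2}, the operator measures the throughputs $\hat\theta$ during an observation period. The parameters $r$ are then replaced by the projection onto $\mathcal R$ of $r-a(\hat\theta-\gamma)$, where $a>0$ is a step size. This is a projected stochastic gradient method for the strictly convex function
\[
u(r)=\ln Z(r)-\gamma\cdot r,\qquad\nabla u(r)=\theta(r)-\gamma.
\]
The minimizer $\hat r(\gamma)$ of $u$ over $\mathcal R$ is the unique fixed point of the update with exact measurements. Convergence of the algorithm is studied in \cite{SBL2}. Our result concerns the fixed point itself, and so does not depend on the step sizes or the observation periods.

\subsection{Conditions for starvation}

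\begin{theorem}
\label{thm:starve}
The constant $c$ and the matrices $L$ in Theorem~\ref{thm:shape} can be chosen so that the following holds whenever $R^{\min}\le\ln c$ and $R^{\max}\ge0$. For $t\in K_+$, the setting $\hat r(Lt)$ attains the target $Lt$. For $t\in K_-$,
\[
\theta_0(\hat r(Lt))\le\exp(R^{\max}-cn).
\]
\end{theorem}

For example, take $K_+=\{1\}$ and $K_-=\{0.99\}$, and fix $R^{\max}\ge0$. The fixed point for the first target gives every node its throughput, which is at least $c$. If every node asks for one percent less, the throughput of node $0$ at the fixed point becomes exponentially small in $n$. The original setting is still admissible, and it exceeds the new target everywhere.

\subsection{Starvation proof}

We use the construction of \S\ref{sec:proof2}. By \eqref{eq:free}, a node with throughput at least $c$ has parameter at least $\ln c\ge R^{\min}$. For $t\in K_+$, Theorem~\ref{thm:shape} thus gives $r(Lt)\in\mathcal R$, so that $\hat r(Lt)=r(Lt)$.

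Let $t\in K_-$. We may assume $R^{\max}<cn$, since the claim is otherwise trivial. For $0<y\le(Lt)_0$, let $r^y$ attain the target obtained from $Lt$ by replacing the element of node $0$ by $y$. This target lies in $\A$, and $r^y$ is continuous in $y$. By Lemma~\ref{lem:five}(ii), $r^y_i\in[\ln c,0]$ for all $i\ne0$. In particular $X\le2^m$, and \eqref{eq:Z} gives
\[
\nu_0=yZ/Y^2\le y\,(1+\nu_0+2^{m+1}).
\]
Hence $r^y_0\to-\infty$ as $y\downarrow0$. At $y=(Lt)_0$ we have $r^y_0\ge cn$. There is therefore a $y$ with $r^y_0=R^{\max}$.

This $r^y$ lies in $\mathcal R$. For the target $Lt$, the gradient of $u$ at $r^y$ vanishes in all coordinates $i\ne0$. It is nonpositive in coordinate $0$, which is at its upper limit. By convexity, $r^y=\hat r(Lt)$, and Theorem~\ref{thm:shape}(iii) completes the proof.

\section{Conclusion}

We have shown that the polytope description of the achievable region does not survive a bound on the rates, even in CSMA networks. To attain exactly all lowered or averaged targets, a parameter bound $R$ with $0\le R\le cn$ must in the worst case be replaced by $\Theta(n^2\e^R)$. For scaled-down targets and fixed $R\ge0$, the worst case is $\Theta(n)$. Sections of the region approximate arbitrary compact sets, and truncating the online algorithm can starve a node whose target could have been exceeded.

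Our conflict graphs are dense, and it remains to find the corresponding orders for graphs of bounded degree and for geometric graphs. It would also be useful to know which graphs, besides the chordal ones, have bounded-rate regions that are closed under lowering targets.

\appendices

\section{Proof of Lemma~\ref{lem:core}}
\label{app:core}

Since $\sum_{j\ge0}2^{-j/3}<5$ and $J<q$, we have $\sum_{j=0}^Jq_j\le6q$. The core therefore has at most $60Dq\le n/2$ nodes.

Let the weight of a cell be $\e^R$ times its size, and let the weight of a set of cells be the product of their weights. Under $\mu$, a subset of a triple is the set of occupied cells with probability equal to its weight divided by the normalization constant $Z_{\mathrm c}$ of the core.

Put $\lambda=Dq\e^R$ and $s_j=q_{\max\{j-1,0\}}/q$. Then $s_j\le1$ and $\sum_{j=0}^Js_j\le7$. Every cell in a triple of level $j$ has weight at most $s_j\lambda$. The triple thus has weight at most $s_j\lambda^3$, and each of its six nonempty proper subsets has weight at most $s_j\lambda^2$.

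There are seven triples per level. Their total weight is at most $49\lambda^3$, and the total weight of the states with $|x|<3$ is at most $294\lambda^2+1\le295\lambda^2$. Each $V_{0,l}$ has weight $\lambda^3$. Hence
\[
3\lambda^3\le Z_{\mathrm c}\le350\lambda^3 .
\]

The event $E$ has weight $(1+\lambda/D)^3$, which lies between $\lambda^3/D^3$ and $8\lambda^3/D^3$. This gives (i). Each $U_{0,l}$ has weight $\lambda^3/D$, and each triple of level $j\ge1$ has weight at least $2^{-j}\lambda^3$. This gives (ii).

For (iii), the probability under $\mu$ is at most $100/\lambda\le3/(q\e^R)$. Under $\mu_E$, each of the three cells of $T_0$ is empty with probability $1/(1+q\e^R)$, and a union bound applies. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:approx}}
\label{app:approx}

We first show that the functions $t\mapsto\psi(w\cdot t)$ with $w\in(0,\omega)^k$ span a dense subspace of $C(K)$. Suppose that a finite signed measure $\zeta$ on $K$ annihilates all of them. The power series
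\[
\int\psi(w\cdot t)\,\zeta(\mathrm dt)=\sum_{j\ge1}\frac{2^j}j\int(w\cdot t)^j\,\zeta(\mathrm dt)
\]
converges absolutely on $(-\omega,\omega)^k$ and vanishes on an open subset. All of its coefficients are therefore zero, so $\zeta$ annihilates every polynomial without constant term. These polynomials form an algebra that separates points and has no common zero in $K$, because $0\notin K$. By the Stone--Weierstrass theorem, $\zeta=0$. Density follows from the Hahn--Banach and Riesz representation theorems.

The function that equals $1$ on $K_-$ and $-1$ on $K_+$ is continuous on $K$. Some finite linear combination of the functions $\psi(w\cdot t)$ is therefore positive on $K_-$ and negative on $K_+$. By compactness we may take its coefficients to be rational, and after scaling, to be integers.

List the vectors with positive coefficients as $v_i$ and those with negative coefficients as $w_i$, repeating each according to the modulus of its coefficient. Pad the lists to a common positive length with vectors so close to $0$ that the signs on $K_+$ and $K_-$ are unchanged. Finally, append a copy of the list $(w_i)$ to both lists. This preserves the sign of $P-Q$ and ensures that $2P>Q$. \hfill$\Box$

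\end{document}
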